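\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\def\rea{\mathbb{R}}
\def\zz{\mathbb{Z}}
\def\calc{\mathcal{C}}
\def\cals{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Construction of Stable Koopman Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Fan, Yi, Rye, Shi and Manchester that contraction of a discrete-time system is equivalent to the existence of a stable Koopman embedding. We solve one linear difference equation with two different exponential weights and subtract the solutions. The difference evolves linearly along the nonlinear system, and finitely many such differences add up to a global embedding with the dimension of the state. No invariant manifold, nonlinear fixed-point problem in a function space, or linearization theorem is used. We also show that the invertibility hypothesis of the theorem must be understood to include the Jacobian.
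\end{abstract}

\section{Introduction}
Two common ways to study a nonlinear system with linear tools are contraction analysis \cite{LS}, which examines the variational equation, and the Koopman approach, which looks for coordinates that evolve linearly. Following continuous-time work \cite{YM}, Fan \emph{et al.} \cite[Theorem~1]{Fan} stated that the two give equivalent stability criteria for discrete-time (DT) systems. This is what justifies using stable Koopman models to learn contracting dynamics.

The difficult direction is to construct the embedding. The argument in \cite{Fan} sums a series along backward trajectories and then differentiates it at the equilibrium. That derivative need not exist (Section~\ref{sec:series}), so the argument is incomplete. The later version \cite{Fan2} uses the same series under an additional growth assumption. The difficulty is a real one, because the statement contains Hartman's theorem \cite{Har} that a smooth contracting diffeomorphism is locally $C^1$-conjugate to its linear part (Remark~\ref{rem:hartman}).

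The closest complete argument is therefore Hartman's theorem, followed by the extension to the basin of attraction due to Lan and Mezi\'c \cite{LM}. Hartman's method, developed further in \cite{ElB,RS,ZZJ}, linearizes one spectral block at a time with the help of invariant manifolds. Abbaci \cite{Abb} gave a simplification, and Chicone and Swanson \cite{CS} gave a proof for flows. More recent constructions obtain smoother embeddings under extra hypotheses, namely nonresonance \cite{KR}, or analytic dynamics with a semisimple linear part \cite{KL}.

This paper makes three contributions:
\begin{itemize}
\item[\bf C1] We prove the equivalence using only geometric series and one chain-rule estimate; see Theorem~\ref{thm:1}. The argument also proves Hartman's $C^1$ theorem.
\item[\bf C2] We obtain one embedding on all of $\rea^n$, in finitely many explicit steps, for $C^2$ dynamics. Resonances and Jordan blocks need no separate treatment.
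\item[\bf C3] We show that nonsingularity of the Jacobian, which \cite{Fan} uses implicitly, is necessary for the conclusion; see Proposition~\ref{prop:nec}.
\end{itemize}

Our tools are classical. Comparing sequences with trajectories in exponentially weighted norms is the Lyapunov--Perron method; see \cite{Irw} and \cite[Sec.~3]{ZZJ}. Deducing a functional equation from the uniqueness of a bounded solution is a device used, for example, by Palmer \cite{Pal}. What we believe to be new is to stop after finitely many linear steps and obtain the embedding by subtracting solutions with different weights.

Section~\ref{sec:background} collects the definitions and one fact about linear systems. Section~\ref{sec:main} states and proves the theorem. The remaining sections are not needed for the proof: Section~\ref{sec:inv} discusses invertibility, and Section~\ref{sec:examples} gives examples and a comparison with earlier arguments.

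{\em Notation.} We write $Du$ for the Jacobian of $u$, $f^t$ for the $t$-th iterate of $f$, and $|\cdot|$ for the Euclidean norm and its induced matrix norm. As in \cite{Fan}, a symmetric matrix function $M$ is \emph{uniformly bounded} if $a_1I\preceq M(x)\preceq a_2I$ for constants $a_2\ge a_1>0$. Invariant means forward invariant.

\section{Problem Definition and Background}\label{sec:background}
We study the DT system
\begin{equation}\label{sys}
x_{t+1}=f(x_t),\qquad x_t\in\rea^n,
\end{equation}
where $f$ is of class $C^2$. The problem is to find a map $\phi$ with full-rank Jacobian such that $\phi(x_t)$ obeys a stable linear recursion.

\subsection{Contraction Analysis}\label{sec:contraction}
\begin{definition}
The system \eqref{sys} is \emph{contracting} if there are a uniformly bounded metric $M$ and $\beta\in(0,1)$ such that, for all $x$,
\begin{equation}\label{contr}
Df(x)^\top M(f(x))Df(x)\preceq(1-\beta)M(x).
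\end{equation}
\end{definition}

Let $c=\sqrt{a_2/a_1}$ and take any $\rho\in(\sqrt{1-\beta},1)$. Iterating \eqref{contr} gives $|Df^t(x)|\le c\rho^t$. Hence $|f^{t+1}(x)-f^t(x)|\le c\rho^t|f(x)-x|$, so $f^t(x)$ converges to an equilibrium $x_\star$. After translating $x_\star$ to the origin, we have for all $x$ and all $t\ge0$
\begin{equation}\label{decay}
|Df^t(x)|\le c\rho^t,\qquad |f^t(x)|\le c\rho^t|x|.
\end{equation}
Since $Df^t(0)=Df(0)^t$, all eigenvalues of $Df(0)$ have modulus at most $\rho$.

\subsection{Linear Systems with Weighted Inputs}
Let $\calc$ be the space of $C^1$ maps $u:\rea^n\to\rea^n$ with $u(0)=0$, and put
$$
\|u\|_r:=\max_{|x|\le r}|Du(x)|.
$$
Note that $|u(x)|\le r\|u\|_r$ for $|x|\le r$.

\begin{definition}
For $\mu>0$, let $\cals_\mu$ be the space of two-sided sequences $(u_t)_{t\in\zz}$ in $\calc$ such that
$$
\sup_{t\in\zz}\mu^{-t}\|u_t\|_r<\infty\quad\text{for every } r>0.
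$$
\end{definition}

Let $A\in\rea^{n\times n}$ be invertible. Call $\mu>0$ \emph{regular} if no eigenvalue of $A$ has modulus $\mu$. For such $\mu$, let $\Pi_\mu$ be the real spectral projection of $A$ for the eigenvalues of modulus greater than $\mu$. The next fact is standard in the theory of exponential dichotomies \cite[Sec.~7.6]{Hen}.

\begin{proposition}\label{prop:lin}
If $\mu$ is regular and $e\in\cals_\mu$, then the equation $d_{t+1}=Ad_t+e_t$, $t\in\zz$, has exactly one solution $d\in\cals_\mu$. It is
\begin{equation}\label{green}
d_t=\sum_{j\in\zz}G_je_{t-1-j},\quad
G_j:=\begin{cases}A^j(I-\Pi_\mu),& j\ge0,\\ -A^j\Pi_\mu,& j<0.\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
The matrices $\mu^{-1}A(I-\Pi_\mu)$ and $\mu A^{-1}\Pi_\mu$ are Schur stable, so $\sum_j\mu^{-j}|G_j|<\infty$. Thus \eqref{green} converges in $C^1$ on every ball, and $d\in\cals_\mu$. It is a solution because $G_j-AG_{j-1}$ equals $I$ for $j=0$ and vanishes otherwise.

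For uniqueness, let $d\in\cals_\mu$ solve the equation with $e=0$. Then $d_0=G_td_{-t}-G_{-t}d_t$ for all $t\ge1$. The right side tends to zero pointwise as $t\to\infty$, so $d_0=0$ and hence $d=0$.
\end{proof}

\section{Equivalence of the Stability Criteria}\label{sec:main}
We now prove \cite[Theorem~1]{Fan}. Its invertibility hypothesis enters only through the nonsingularity of $Df$, so we state it in that form; see Section~\ref{sec:inv}.

\begin{theorem}\label{thm:1}
For the system \eqref{sys} and a $C^1$ map $\phi:\rea^n\to\rea^N$, $N\ge n$, consider the conditions:
\begin{itemize}
\item[\bf D1] $\phi\circ f=A\phi$ for a Schur stable $A\in\rea^{N\times N}$.
\item[\bf D2] $\Phi:=D\phi$ has rank $n$, with $\Phi^\top\Phi$ uniformly bounded.
\end{itemize}
If both hold, then \eqref{sys} is contracting in the metric $\Phi^\top P\Phi$, for every $P\succ0$ with $P-A^\top PA\succ0$.

Conversely, let \eqref{sys} be contracting and let $Df$ be nonsingular everywhere, as it is when $f$ has a smooth inverse. Then there is a $C^1$ map $\phi:\rea^n\to\rea^n$ that satisfies {\bf D1} on $\rea^n$, with $A=Df(x_\star)$, and satisfies {\bf D2} on every compact set.
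\end{theorem}

\begin{proof}
($\Rightarrow$) This direction is argued as in \cite{Fan}. Choose $\beta\in(0,1)$ with $A^\top PA\preceq(1-\beta)P$. The metric $M:=\Phi^\top P\Phi$ is uniformly bounded by {\bf D2}. Differentiating {\bf D1} gives $(\Phi\circ f)Df=A\Phi$, and so
$$
Df^\top(M\circ f)Df=\Phi^\top A^\top PA\Phi\preceq(1-\beta)M.
$$

($\Leftarrow$) \emph{Step 1: Setup.} As in Section~\ref{sec:contraction}, assume $x_\star=0$. The matrix $A:=Df(0)$ is invertible and Schur stable. Choose $\rho$ in \eqref{decay} so that $\rho,\rho^2,\rho^3,\dots$ are all regular; this excludes only countably many values.

Multiplying $f(x)-Ax$ by a bump function, we get a map $g$ that equals $f(x)-Ax$ near the origin and whose first and second derivatives are bounded by some constant $L$. In particular, $g(0)=0$ and $Dg(0)=0$.

Put $X_t:=f^t$ for $t\ge0$ and $X_t:=0$ for $t<0$. Call a sequence $(y_t)_{t\in\zz}$ in $\calc$ a \emph{$\mu$-slow part} if
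\begin{equation}\label{slow}
y-X\in\cals_\mu\quad\text{and}\quad y_{t+1}=y_t\circ f\ \text{ for all }t\in\zz.
\end{equation}
For a linear system, $y_t(x)=A^t\Pi_\mu x$ is an example: it keeps the modes that decay more slowly than $\mu^t$.

\emph{Step 2: From one slow part to another.} We claim the following. If $y$ is a $\nu$-slow part with $\nu\le\rho$, and $\mu\in[\rho\nu,\nu]$ is regular, then there is a $\mu$-slow part $w$ with
\begin{equation}\label{step}
w_{t+1}=Aw_t+g\circ y_t\ \ (t\in\zz),\qquad Dw_0(0)=\Pi_\mu.
\end{equation}

To prove this, we first check that the sequence
$$
e_t:=g\circ y_t+AX_t-X_{t+1}
$$
belongs to $\cals_\mu$. Fix $r>0$; only large $|t|$ matter. For $t\le-2$ we have $e_t=g\circ y_t$, so $\|e_t\|_r\le L\|y_t\|_r=O(\nu^t)$. This is $O(\mu^t)$ because $\mu\le\nu$ and $t<0$. For large positive $t$, \eqref{decay} shows that $e_t=g\circ y_t-g\circ X_t$ on the ball $|x|\le r$. There,
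$$
De_t=[Dg(y_t)-Dg(X_t)]Dy_t+Dg(X_t)[Dy_t-DX_t].
$$
Since $Dg$ is $L$-Lipschitz and vanishes at the origin,
\begin{equation}\label{gain}
\|e_t\|_r\le Lr\big(\|y_t\|_r+\|X_t\|_r\big)\|y_t-X_t\|_r.
\end{equation}
Here $\|y_t-X_t\|_r=O(\nu^t)$ and $\|X_t\|_r=O(\rho^t)$. As $\nu\le\rho$, also $\|y_t\|_r=O(\rho^t)$. Hence $\|e_t\|_r=O((\rho\nu)^t)=O(\mu^t)$, and $e\in\cals_\mu$.

Let $d\in\cals_\mu$ be given by Proposition~\ref{prop:lin}, and set $w:=X+d$. By the definition of $e$, the recursion in \eqref{step} holds. The Jacobian $De_t(0)$ equals $-I$ for $t=-1$ and vanishes otherwise, so \eqref{green} gives $Dw_0(0)=I-G_0=\Pi_\mu$.

It remains to show that $v_t:=w_t\circ f-w_{t+1}$ vanishes. By the recursion in \eqref{step}, and by \eqref{slow} for $y$,
$$
v_{t+1}-Av_t=g\circ y_t\circ f-g\circ y_{t+1}=0.
$$
For $t\ne-1$ we have $v_t=d_t\circ f-d_{t+1}$, and $\|d_t\circ f\|_r\le c\|d_t\|_{cr}$ by \eqref{decay}. Thus $v\in\cals_\mu$, and uniqueness in Proposition~\ref{prop:lin} gives $v=0$. This proves the claim.

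\emph{Step 3: Subtraction.} By \eqref{decay}, $y^1:=0$ is a $\rho$-slow part. Given a $\rho^k$-slow part $y^k$, apply Step~2 to it twice: with $\mu=\rho^{k+1}$ to obtain $y^{k+1}$, and with $\mu=\rho^k$ to obtain $w^k$. Both satisfy \eqref{step} with the same input $g\circ y^k_t$. Therefore $\phi_k:=y^{k+1}_0-w^k_0$ satisfies
$$
\begin{aligned}
\phi_k\circ f&=y^{k+1}_1-w^k_1=A\phi_k,\\
D\phi_k(0)&=\Pi_{\rho^{k+1}}-\Pi_{\rho^k}.
\end{aligned}
$$
We have $\Pi_\rho=0$, and $\Pi_{\rho^{m+1}}=I$ for some $m$ because $A$ is invertible. Hence
$$
\phi:=\phi_1+\dots+\phi_m
$$
is a $C^1$ map that satisfies {\bf D1} on $\rea^n$, and $\Phi(0)=I$.

Finally, differentiating $A^t\phi=\phi\circ f^t$ gives
$$
A^t\Phi(x)=\Phi(f^t(x))\,Df^t(x).
$$
For fixed $x$ the right side is invertible when $t$ is large, since $\Phi(f^t(x))\to I$. So $\Phi^\top\Phi$ is continuous and positive definite everywhere, which gives {\bf D2} on every compact set.
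\end{proof}

\begin{remark}
If $f$ is also bijective, then $\phi$ is a $C^1$ diffeomorphism of $\rea^n$. Indeed, it is one near the origin. If $\phi(x)=\phi(x')$, then $\phi(f^t(x))=\phi(f^t(x'))$, so $f^t(x)=f^t(x')$ for large $t$, and $x=x'$. Given $z$, we have $A^tz=\phi(x)$ for some large $t$ and some $x$, and then $z=\phi(f^{-t}(x))$.
\end{remark}

\begin{remark}\label{rem:hartman}
The proof needs only that $Df$ is locally Lipschitz. Let such an $f$ be defined near a fixed point $0$, with $A=Df(0)$ invertible and Schur stable. For a bump function $\chi$ equal to $1$ near $0$, the Jacobian of $Ax+\chi(x/\delta)(f(x)-Ax)$ is within $O(\delta)$ of $A$. For small $\delta$ this map is a diffeomorphism of $\rea^n$, contracting in a constant metric. Theorem~\ref{thm:1} then gives a local $C^1$ conjugacy between $f$ and $A$, which is Hartman's theorem under its original smoothness assumption.
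\end{remark}

\section{The Invertibility Assumption}\label{sec:inv}
The converse in \cite{Fan} asks that $f$ have a continuous inverse, under a standing convention that all maps are sufficiently smooth. If the convention applies to $f^{-1}$, then $Df$ is nonsingular by the chain rule and Theorem~\ref{thm:1} applies. This is how the hypothesis is used in \cite{Fan}, where $Df(x_\star)$ is inverted and $Df^t$ is taken to have full rank.

If $f^{-1}$ is allowed to be merely continuous, then further maps are admitted. One is $f(x)=(x-\tanh x)/2$, a smooth contracting homeomorphism of $\rea$ with $f'(0)=0$. The next result shows that the conclusion fails for every such map with a singular Jacobian. On either reading, then, Theorem~\ref{thm:1} covers all systems for which the converse in \cite{Fan} is true.

\begin{proposition}\label{prop:nec}
Let \eqref{sys} be contracting, with $f$ injective. Suppose that on each invariant compact set, {\bf D1} and {\bf D2} hold for some $\phi:\rea^n\to\rea^n$ that is differentiable at the points of that set. Then $Df$ is nonsingular everywhere.
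\end{proposition}
\begin{proof}
Let $U$ be any open ball. By \eqref{decay}, the closure of $\bigcup_{t\ge0}f^t(U)$ is compact and invariant. Take the corresponding $\phi$ and $A$. For $x\in U$ we have $\Phi(f(x))Df(x)=A\Phi(x)$, and both values of $\Phi$ are invertible. So $Df$ has constant rank on $U$. By the constant rank theorem, injectivity of $f$ forces this rank to be $n$.
\end{proof}

\section{Examples and Comparison}\label{sec:examples}

\subsection{A Resonant System}
We illustrate the construction on a version of the classical resonance example \cite{Ste}:
$$
f(x)=\big(\tfrac12x_1,\ \tfrac14x_2+h(x_1)\big),
$$
where $h$ is smooth and compactly supported, and $h(s)=s^2$ near $0$. Using the metric $\operatorname{diag}(1,\epsilon)$ with $\epsilon$ small, we may take $\rho=3/5$, $g(x)=(0,h(x_1))$ and $m=2$. Then $w^1_0=0$, $y^2_0=(x_1,0)$, $y^3_0=(x_1,x_2)$ and $w^2_0=(x_1,S(x_1))$, where
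$$
S(s):=\sum_{j\ge1}4^{1-j}h(2^js).
$$
This gives $\phi(x)=(x_1,\,x_2-S(x_1))$.

No $C^2$ map satisfies {\bf D1} and {\bf D2} near the origin with $N=2$. Otherwise, after normalizing $\Phi(0)=I$, its second component $\psi$ would satisfy $\psi(s/2,s^2)=\psi(s,0)/4$ for small $s$. Differentiating twice at $s=0$ gives $\partial_2\psi(0)=0$, a contradiction. So the $C^1$ conclusion of Theorem~\ref{thm:1} cannot be raised to $C^2$.

\subsection{The Backward Series}\label{sec:series}
The construction in \cite{Fan} starts from $\phi^0(x)=x+T(x)$, where, with the indices corrected,
$$
T=\sum_{j\ge0}A^jH\circ f^{-j-1},\qquad H(x)=Ax-f(x).
$$
It relies on the assertion $DT(x_\star)=0$. Consider
$$
f(x)=\big(\tfrac12x_1+b(x_2),\ \tfrac14x_2\big),
$$
where $b\ge0$ is smooth and supported in $[\tfrac12,2]$, with $b(1)>0$ and $|b'|\le\tfrac14$. This is a smooth diffeomorphism with $|Df|\le\tfrac34$. Since $H$ is bounded, the series converges uniformly without any truncation. Its first component is $-\sum_{j\ge0}2^{-j}b(4^{j+1}x_2)$, so $T(0)=0$ and
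$$
\frac{|T(0,4^{-k})|}{4^{-k}}=2^{k+1}b(1)\to\infty\qquad(k\to\infty).
$$
Thus $T$ is not differentiable at the equilibrium. The subsequent replacement of $\phi^0$ by $A^{-t}\phi^0\circ f^t$ does not help, since these two maps coincide by {\bf D1}.

\subsection{Comparison with Other Constructions}
\begin{table}
\centering
\caption{Constructions of linearizing coordinates.}
\label{table}
\begin{tabular}{|p{1.5cm}|p{1.9cm}|p{3.7cm}|}
\hline
Source & Dynamics & Main tools\\
\hline
\cite{Har,ElB,RS,ZZJ} & Lipschitz Jacobian & Invariant manifolds, successive changes of coordinates\\
\hline
\cite{KR} & Smooth, nonresonant & Approximate solution, fixed-point argument\\
\hline
\cite{KL} & Analytic, semisimple & Logarithmic expansions, fixed-point argument\\
\hline
This paper & Lipschitz Jacobian & Finitely many uses of the series \eqref{green}\\
\hline
\end{tabular}
\end{table}

Table~\ref{table} lists the ingredients of several proofs. In the block-by-block method, each change of coordinates is generally less smooth than $f$. The induction must therefore record which regularity properties of the partly linearized map survive, and establish them again after each block; see \cite[Secs.~5--7]{ZZJ}. The result is local and must then be extended.

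Our proof never changes coordinates. The only map differentiated twice is the fixed map $g$, so the induction carries nothing beyond \eqref{slow}. The factor $\rho^t$ gained in \eqref{gain} ends the induction after finitely many steps. There is thus no iteration whose convergence must be proved, and $L$ need not be small. The cited works also treat matters that Theorem~\ref{thm:1} does not require, such as H\"older continuity of $D\phi$ and infinite-dimensional state spaces, and we make no claim about those.

\section{Conclusion}
We have proved the equivalence of the contraction and Koopman criteria for DT systems by solving finitely many linear difference equations. The resulting embedding is global, continuously differentiable and of the same dimension as the state. For invertible contracting dynamics, such an embedding exists exactly when the Jacobian is nonsingular everywhere.

\end{document}
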